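\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts,esint}
\usepackage[a4paper,margin=2.8truecm]{geometry}

\def\eps{{\varepsilon}}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\title[Sharp conditions for optimal shapes]{Sharp conditions for existence, openness and finite perimeter of optimal shapes for integral functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the domains $\O\subset D$ that minimize the least value of $\int_\O f(x,u,\nabla u)\,dx$ on $W^{1,p}_0(\O)$, for integrands that are only measurable in $x$. Buttazzo and Shrivastava gave sufficient conditions for such domains to exist, to be open, and to have finite perimeter. We replace each of them by a sharp one. For the perimeter, when $f$ is smooth in the gradient, the Lipschitz dependence on $u$ can be weakened to any modulus of continuity $\omega$ with $\int_0\sqrt{\omega(t)}\,dt/t<\infty$, and to no other concave modulus. When $f$ is only convex in the gradient, no modulus weaker than Lipschitz suffices. For openness we find the borderline Lorentz spaces, which answers a question of Buttazzo and Shrivastava. An exact penalization extends the regularity results to problems with a measure constraint.
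\end{abstract}

\maketitle

\textbf{Keywords:} shape optimization, integral functionals, finite perimeter, Dini condition, quasi open sets, Lorentz spaces.

\textbf{2020 Mathematics Subject Classification:} 49Q10, 49N60, 35R35, 35J20

\section{Introduction}\label{sintr}

Let $p>1$ and let $D$ be a bounded domain of $\R^d$, $d\ge2$. To an integrand $f(x,s,z)$ and a set $\O\subset D$ we associate
$$F(u,\O)=\int_\O f(x,u,\nabla u)\,dx,\qquad\F(\O)=\min\big\{F(u,\O)\ :\ u\in W^{1,p}_0(\O)\big\}.$$
This paper is about the problem
\be\label{pb}
\min\big\{\F(\O)\ :\ \O\in\A\big\},
\ee
where $\A$ is the class of $p$-quasi open subsets of $D$, and about its constrained version
\be\label{pbm}
\min\big\{\F(\O)\ :\ \O\in\A,\ |\O|\le m\big\}.
\ee
No continuity of $f$ in $x$ is ever assumed.

Buttazzo and Shrivastava \cite{bs} proved three results on \eqref{pb}. A solution exists if $f(x,0,0)\ge0$. It is open under the growth conditions of Giaquinta and Giusti \cite{gg}, which require data in $L^q$ with $q>d/p$. It has finite perimeter if $f(x,0,0)\ge c>0$ and $f$ is Lipschitz continuous in $s$, by a truncation argument of Bucur \cite{buc}. For the related problems in control form, the general results of \cite{bmv} on openness and perimeter again need $q>d/p$ and a Lipschitz condition in $s$, respectively, and they exclude the measure constraint. Much finer regularity is known when the principal part is the Laplacian, see for instance \cite{bmmtv}, and \cite{det,ds} for almost minimizers, but those methods do not cover measurable coefficients. Our aim is to find the exact range of validity of the three results of \cite{bs}.

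Theorem \ref{exth} removes the sign condition from the existence result. It characterizes the functions $f(\cdot,0,0)$ for which \eqref{pb} is always solvable.

Theorem \ref{thopen} gives open optimal sets when $p<d$, the source term is in the Lorentz space $L^{d/p,1/(p-1)}$, and the free term of the growth conditions is in $L^{d/p,1/p}$. Theorem \ref{thnotopen} shows that neither second exponent can be increased. In \cite[Remark 4.3]{bs} it is asked whether sources in $L^q$ with $1<q\le d/p$ can produce optimal sets that are not open. The answer is yes, except when $q=d/p$ and $p\le d/(d-1)$. For solutions of the $p$-Laplace equation, continuity under this Lorentz condition is a known consequence of the estimates of Kilpel\"ainen and Mal\'y \cite{km}, and potential estimates were derived from Caccioppoli inequalities in \cite{bm}. Theorem \ref{thopen} carries these ideas over to our discontinuous functionals.

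The main results are Theorems \ref{tper} and \ref{tinf}, on the perimeter. Suppose that the second differences of $f$ in $z$, in the radial direction, are of order $r\in[1,2]$. The case $r=2$ includes smooth integrands and $p$-homogeneous ones, while $r=1$ includes all convex integrands of $p$-growth. Let $\omega$ be a concave modulus of continuity of $f$ in $s$. For $r>1$ we prove that finite perimeter is guaranteed if and only if
\be\label{dini}
\int_0\omega(t)^{1-1/r}\,\frac{dt}t<+\infty.
\ee
Thus every H\"older modulus is admissible, and for $r=2$ the modulus $|\log t|^{-\beta}$ is admissible exactly when $\beta>2$. For $r=1$, finite perimeter is guaranteed if and only if $\omega$ is Lipschitz. The positive part replaces the single truncation of \cite{buc,bs} by a comparison of the fluxes through consecutive dyadic layers of the state function. The counterexamples exist for all $d\ge2$ and $p>1$. A square root Dini condition appears in a different question, the gradient continuity of minimizers of nondifferentiable functionals, in the work of Baroni, Kuusi and Mingione \cite{bkm}.

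Finally, Theorem \ref{tcon} shows that \eqref{pbm} is equivalent to a penalized problem, so that the regularity results hold under the measure constraint too. The lack of a general equivalence result is pointed out in \cite[Section 4]{bs}. Penalizations of this kind go back to \cite{aac}; see \cite{bhp} for the Dirichlet energy and \cite{st} for the first eigenvalue with measurable coefficients.

\section{The setting and a criterion for existence}\label{sexis}

For capacity and quasi continuity we refer to \cite{bubu}. Sobolev functions are identified with their quasi continuous representatives, and those in $W^{1,p}_0(D)$ are extended by zero. The class $\A$ consists of the sets
$$\O_u=\{u\ne0\},\qquad u\in W^{1,p}_0(D),$$
and $W^{1,p}_0(\O)$ is the space of functions of $W^{1,p}(\R^d)$ that vanish quasi everywhere outside $\O$. We write $P$ for the perimeter in $\R^d$ and $q'=q/(q-1)$. We set $p^*=dp/(d-p)$ if $p<d$; if $p\ge d$, then $p^*>p$ is a finite exponent which may be taken as large as needed. The basic assumptions are:
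\begin{itemize}
\item[(f1)]$f$ is a real valued Borel function, lower semicontinuous in $(s,z)$ and convex in $z$, and $f_0:=f(\cdot,0,0)\in L^1(D)$;
\item[(f2)]there are $c>0$, $0\le\alpha<\lambda_{1,p}(D)$ and nonnegative $a_0\in L^1(D)$, $a_1\in L^{(p^*)'}(D)$ such that
$$f(x,s,z)\ge c\big(|z|^p-\alpha|s|^p\big)-a_1(x)|s|-a_0(x).$$
\end{itemize}
Here $\lambda_{1,p}(D)$ is the first Dirichlet eigenvalue of the $p$-Laplacian. These are the assumptions of \cite{bs}, where the integrability of $f_0$ is implicit, with the extra term $a_1|s|$ allowed. The third assumption of \cite{bs} is
\begin{itemize}
\item[(f3)]$f_0\ge0$.
\end{itemize}

Under (f1) and (f2) the functional $F(\cdot,D)$ is coercive and sequentially weakly lower semicontinuous on $W^{1,p}_0(D)$. Indeed, the classical semicontinuity theorem (see \cite{bu89}) applies to the nonnegative integrand $f+c\alpha|s|^p+a_1|s|+a_0$, and the added terms are sequentially weakly continuous. So the minimum $\F(\O)$ is attained; we call any minimizer a {\it state} of $\O$. Adapting the auxiliary problem of \cite{bs}, for $m>0$ and $\Lambda\ge0$ we put
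$$J(u)=\int_Df(x,u,\nabla u)\,dx-\int_{D\setminus\O_u}f_0^+\,dx,\qquad J_\Lambda(u)=J(u)+\Lambda\big(|\O_u|-m\big)^+.$$
By Fatou's lemma $|\O_u|$ and $\int_{\O_u}f_0^+\,dx$ are lower semicontinuous. Hence $J$ and $J_\Lambda$ have minimizers in $W^{1,p}_0(D)$, and $J$ has a minimizer under the constraint $|\O_u|\le m$. For $\O\in\A$ and $v\in W^{1,p}_0(\O)$ we have
\be\label{ident}
F(v,\O)=J(v)+\int_{\O\setminus\O_v}f_0^+\,dx+\int_{D\setminus\O}f_0^-\,dx.
\ee

\begin{theo}\label{exth}
Let $g\in L^1(D)$. Problem \eqref{pb} has a solution for every $f$ satisfying (f1), (f2) and $f_0=g$ if and only if there is $N\in\A$ such that, up to Lebesgue negligible sets,
\be\label{condN}
\{g<0\}\subset N\subset\{g\le0\}.
\ee
In this case $N\cup\O_u$ is a solution for every minimizer $u$ of $J$.
\end{theo}

\begin{proof}
By \eqref{ident}, $\F(\O)\ge\min J$ for all $\O\in\A$. If \eqref{condN} holds and $u$ minimizes $J$, then \eqref{ident} gives $F(u,N\cup\O_u)=J(u)$, so $N\cup\O_u$ is optimal. Conversely, take $f=|z|^p+g(x)$. Then $\F(\O)=\int_\O g\,dx$, and by outer regularity of the Lebesgue measure its infimum is $-\int_Dg^-\,dx$. A set $N$ attaining this value satisfies \eqref{condN}.
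\end{proof}

Assumption (f3) is the case $N=\emptyset$. Condition \eqref{condN} also holds for every upper semicontinuous $g$, whatever its sign, with the open set $N=\{g<0\}$.

We shall also use the penalized problem
\be\label{pbL}
\min\big\{\F(\O)+\Lambda(|\O|-m)^+\ :\ \O\in\A\big\},
\ee
which reduces to \eqref{pb} for $\Lambda=0$.

\begin{prop}\label{equiv}
Assume (f1), (f2), (f3). If $u$ minimizes $J_\Lambda$, then $\O_u$ solves \eqref{pbL}. If $\O$ solves \eqref{pbL} and $u$ is a state of $\O$, then $u$ minimizes $J_\Lambda$ and $f_0=0$ a.e. in $\O\setminus\O_u$. The same relations hold between \eqref{pbm} and the minimization of $J$ under the constraint $|\O_u|\le m$.
\end{prop}

\begin{proof}
The last term of \eqref{ident} vanishes. So for $v\in W^{1,p}_0(\O)$ we have $F(v,\O)=J(v)+\int_{\O\setminus\O_v}f_0\,dx$ and $|\O_v|\le|\O|$, and in particular $F(v,\O_v)=J(v)$. All the assertions follow.
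\end{proof}

\section{Borderline cases in which optimal domains are open}\label{sopen}

For $p>d$ all sets of $\A$ are open, so in this section $p\le d$. Denote by $g^*$ the decreasing rearrangement of $|g|$. The Lorentz space $L^{q,\rho}$, $0<\rho<\infty$, is defined by the finiteness of the quasi norm
$$\|g\|_{q,\rho}=\Big(\int_0^\infty\big(t^{1/q}g^*(t)\big)^\rho\,\frac{dt}t\Big)^{1/\rho}.$$
For $q>1$ one obtains an equivalent quantity on replacing $g^*(t)$ by $g^{**}(t)=\frac1t\int_0^tg^*$, see \cite{hunt}. These spaces increase with $\rho$, $L^{q,q}=L^q$, and on bounded sets $L^{q_2}\subset L^{q,\rho}\subset L^{q_1}$ if $q_1<q<q_2$. We assume:
\begin{itemize}
\item[(f4)]$f(x,s,z)=f_1(x,s,z)+f_2(x,s)$, where $f_2(x,0)=0$ and
\begin{gather*}
c|z|^p-b(x)|s|^\gamma-g(x)\le f_1(x,s,z)\le C|z|^p+b(x)|s|^\gamma+g(x),\\
|f_2(x,s)-f_2(x,t)|\le h(x)|s-t|.
\end{gather*}
Here $c>0$, $b,g,h\ge0$, $p\le\gamma<p^*$, $b\in L^q_{loc}(D)$ with $q>p^*/(p^*-\gamma)$, and
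$$g\in L^{d/p,\,1/p}_{loc}(D),\qquad h\in L^{d/p,\,1/(p-1)}_{loc}(D)\qquad\hbox{if }p<d,$$
while $g,h\in L^\sigma_{loc}(D)$ for some $\sigma>1$ if $p=d$.
\end{itemize}
The hypothesis of \cite[Theorem 3.4]{bs} is the case $f_2=0$, $g\in L^\sigma_{loc}(D)$ with $\sigma>d/p$.

We use De Giorgi's theorem in the following form, see \cite[Chapter 7]{giu}.

\begin{theo}\label{dg}
Let $v\in W^{1,p}(B_1)$ satisfy
$$\int_{B_\rho}|\nabla(v-\ell)^\pm|^p\,dx\le\frac{C_0}{(R-\rho)^p}\int_{B_R}|(v-\ell)^\pm|^p\,dx$$
for all $\ell\in\R$ and all pairs of concentric balls $B_\rho\subset B_R$ contained in $B_1$. Then $\|v\|_{C^{0,\beta}(B_{1/2})}\le C\|v\|_{L^p(B_1)}$, where $C$ and $\beta>0$ depend only on $d,p,C_0$.
\end{theo}

\begin{theo}\label{thopen}
Assume (f1), (f2), (f4). Then, for all $m>0$ and $\Lambda\ge0$, every minimizer $u$ of $J_\Lambda$ is continuous in $D$. In particular, the optimal set $N\cup\O_u$ of Theorem \ref{exth} is open whenever $N$ is open, which includes the case (f3).
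\end{theo}

\begin{proof}
Fix an open set $D'\Subset D$. All balls below lie in $D'$ and have radius at most $1$. The constants may depend on $u$ and $D'$, but not on the balls. We may assume $g\ge1+\Lambda$.

{\it Step 1: Caccioppoli inequality.} Let $v-u$ be supported in $D'$ and let $S=\{v\ne u\}$. Since $f_0^+\le g$, the inequality $J_\Lambda(u)\le J_\Lambda(v)$ gives
$$\int_S|\nabla u|^p\,dx\le C\int_S\big(|\nabla v|^p+h|u-v|+g+b|u|^\gamma+b|v|^\gamma\big)\,dx.$$
Take $v=u\mp\zeta(u-\ell)^\pm$ with a cut-off function $\zeta$, and note that $v$ lies between $u$ and $\ell$. Hole filling and the iteration lemma \cite[Lemma 6.1]{giu} give, for concentric balls,
\be\label{cacc}\begin{split}
\int_{B_\rho}|\nabla(u-\ell)^\pm|^p\,dx\le{}&\frac{C_0}{(R-\rho)^p}\int_{B_R}|(u-\ell)^\pm|^p\,dx\\
&+C_0\int_{B_R}\big(h|u-\ell|+g+b|u|^\gamma+b|\ell|^\gamma\big)\,dx.
\end{split}\ee

{\it Step 2: the last term of \eqref{cacc}.} Put $\kappa=(p^*)'$ and define $\nu$ by $p\nu=p-d/q-(\gamma-p)d/p^*$. If $p<d$, then $\kappa<d/p$ and $p\nu=d(1-1/q-\gamma/p^*)>0$. If $p=d$, we enlarge $p^*$ so that $\kappa\le\sigma$ and $\nu>0$. Let
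$$\delta(R)=\sup_{B_R\subset D'}\bigg[\Big(R^p\fint_{B_R}g\,dx\Big)^{1/p}+\Big(R^{p\kappa}\fint_{B_R}h^\kappa\,dx\Big)^{\frac1{\kappa(p-1)}}\bigg].$$
The two averages are at most $(g1_{D'})^{**}(|B_R|)$ and $(h^\kappa1_{D'})^{**}(|B_R|)$. For $p<d$ we have $h^\kappa1_{D'}\in L^{d/(p\kappa),\,1/(\kappa(p-1))}$ with $d/(p\kappa)>1$. Hence, for small $R_0$,
\be\label{sumdelta}
\sum_j\delta(\tau^jR_0)<+\infty\qquad\hbox{for every }\tau\in(0,1).
\ee
For $p=d$ this follows from H\"older's inequality.

For a ball $B_R$ let $u_R$ be the mean of $u$, and set
$$X(R)=R\Big(\fint_{B_R}|\nabla u|^p\,dx\Big)^{1/p},\qquad Y(R)=\delta(R)+R^\nu\big(X(R)+|u_R|\big).$$
We have $(\fint_{B_R}|u-u_R|^{p^*}dx)^{1/p^*}\le CX$ and $X+|u_R|\le CR^{-d/p^*}$. Since $\gamma q'<p^*$, for $\ell=u_R+\ell'X$ H\"older's inequality gives
\be\label{err}\begin{split}
R^p\fint_{B_R}&\big(h|u-\ell|+g+b|u|^\gamma+b|\ell|^\gamma\big)\,dx\\
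&\le C(\ell')\big(\delta^{p-1}X+\delta^p+R^{p-d/q}(X+|u_R|)^\gamma\big)\le C(\ell')\big(Y^{p-1}X+Y^p\big).
\end{split}\ee

{\it Step 3: decay.} We claim that for some $\tau\in(0,1/4)$
\be\label{decay}
X(\tau R)\le\tfrac12X(R)+CY(R).
\ee
Consider any sequence of balls $B_{R_n}(x_n)$ along which $Y/X\to0$. The functions $v_n=(u(x_n+R_n\,\cdot)-u_{R_n})/X(R_n)$ have zero mean in $B_1$ and $\fint_{B_1}|\nabla v_n|^p\,dx=1$. A subsequence converges, weakly in $W^{1,p}(B_1)$ and strongly in $L^p(B_1)$, to some $v$ with $\|v\|_{L^p}\le C(d,p)$. By \eqref{cacc} and \eqref{err}, Theorem \ref{dg} applies to $v$. Using \eqref{cacc} and \eqref{err} again, with $\ell'=v(0)$, we find along this subsequence
$$\limsup_n\frac{X(\tau R_n)^p}{X(R_n)^p}\le2^dC_0\fint_{B_{2\tau}}|v-v(0)|^p\,dx\le C_1\tau^{p\beta},$$
with $C_1$ depending only on $d,p,C_0$. Fix $\tau$ with $C_1\tau^{p\beta}<2^{-p}$. It follows that there is $\eps>0$ such that $X(\tau R)\le X(R)/2$ whenever $Y(R)\le\eps X(R)$. In the opposite case $X(\tau R)\le\tau^{1-d/p}X(R)\le CY(R)$. This proves \eqref{decay}.

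{\it Step 4: conclusion.} Fix a small $R_0$ and consider concentric balls of radii $R_j=\tau^jR_0$. By Poincar\'e's inequality $|u_{R_{j+1}}-u_{R_j}|\le C_2X(R_j)$. By \eqref{decay}, the numbers $Z_j=|u_{R_j}|+2C_2X(R_j)$ satisfy
$$Z_{j+1}\le Z_j+CY(R_j)\le(1+CR_j^\nu)Z_j+C\delta(R_j).$$
By \eqref{sumdelta} they are bounded, uniformly with respect to the center. Then $X(R_{j+1})\le\frac12X(R_j)+C(\delta(R_j)+R_j^\nu)$, so $X(R_j)$ is dominated by a summable sequence independent of the center. The means $u_{R_j}$, which are continuous functions of the center, therefore converge uniformly. Their limit equals $u$ almost everywhere.
\end{proof}

\section{Problems with no open optimal domain}\label{snotopen}

We now show that both Lorentz spaces in (f4) are optimal.

\begin{theo}\label{thnotopen}
Let $1<p<d$. There are $u\in W^{1,p}_0(D)$ and a function $h$, with
$$h\in L^{d/p,\rho}(D)\ \hbox{ for all }\rho>\frac1{p-1},\qquad|\nabla u|^p\in L^{d/p,\rho}(D)\ \hbox{ for all }\rho>\frac1p,$$
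such that the following holds for each of the integrands
$$f=\frac1p|z|^p-h(x)s,\qquad f=|z-\nabla u(x)|^p-|\nabla u(x)|^p.$$
The function $u$ is the only minimizer of $J$, and the optimal set $\O_u$ does not coincide quasi everywhere with an open set. Moreover, problem \eqref{pbm} with $m=|\O_u|$ has no open solution, and neither has problem \eqref{pb} for the integrand $f+1_{D\setminus\O_u}(x)$.
\end{theo}

\begin{proof}
Let $\zeta\in C^\infty(\R)$ be $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\zeta'(t)=ce^{-1/(t(1-t))}$ in between, so that $(\zeta')^{p-1}$ is smooth. For a ball $B_k=B_{R_k}(x_k)$ set
$$\phi_k(x)=\zeta\Big(\frac1{T_k}\log\frac{R_k}{|x-x_k|}\Big),\qquad T_k=2^{k^2},\quad k\ge0.$$
The functions $\nabla\phi_k$ and $\Delta_p\phi_k$ vanish outside the annulus $R_ke^{-T_k}<|x-x_k|<R_k$, and
$$|\nabla\phi_k|^p\le CT_k^{-p}|x-x_k|^{-p},\qquad|\Delta_p\phi_k|\le CT_k^{1-p}|x-x_k|^{-p}.$$
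The rearrangement of the restriction of $|x-x_k|^{-p}$ to this annulus is at most $C\min\{t^{-p/d},(R_ke^{-T_k})^{-p}\}$, and vanishes for $t>|B_k|$. Therefore
\be\label{lor}
\big\||\nabla\phi_k|^p\big\|_{d/p,\rho}\le C_\rho T_k^{1/\rho-p},\qquad\|\Delta_p\phi_k\|_{d/p,\rho}\le C_\rho T_k^{1/\rho-(p-1)}.
\ee

Take $B_0\Subset D$, an open ball $B'$ on which $\phi_0=1$, and a closed $(d-1)$-dimensional disc $K\subset B'$. Choose pairwise disjoint balls $B_k\subset B'\setminus K$, $k\ge1$, such that every point of $K$ is a limit of their centers, and put
$$u=\phi_0-\sum_{k\ge1}\phi_k,\qquad h=-\Delta_p\phi_0+\sum_{k\ge1}\Delta_p\phi_k.$$
The first series converges pointwise and in $W^{1,p}_0(D)$, so its sum is quasi continuous. It equals $1$ on $K$ and $0$ near each $x_k$, $k\ge1$. The gradients of the $\phi_k$ live on disjoint sets, so $-\Delta_pu=h$. The stated integrability follows from \eqref{lor} and the quasi triangle inequality $\|\sum g_k\|\le\sum C^{k+1}\|g_k\|$. In particular $h\in L^{(p^*)'}(D)$, and both integrands satisfy (f1) and (f2), with $f_0=0$. By strict convexity, $u$ is the only minimizer of $J$. This remains true after adding $1_{D\setminus\O_u}$ to $f$.

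Let $\O$ be an open set with $u\in W^{1,p}_0(\O)$. Then $\O$ contains $\O_u$ up to a set of zero capacity. Since $K$ has positive $p$-capacity, $\O$ meets $K$, and hence contains some $x_k$ with $k\ge1$. Thus $|\O\setminus\O_u|>0$. In view of Proposition \ref{equiv}, this proves all the assertions.
\end{proof}

\begin{rema}
Let $p<d$ and $f=\frac1p|z|^p-h(x)s$ with $h\in L^q(D)$. Theorem \ref{thnotopen} gives a counterexample to openness for every $q<d/p$, and also for $q=d/p$ when $d/p>1/(p-1)$, that is $p>d/(d-1)$. If $q=d/p$ and $p\le d/(d-1)$, then $L^q\subset L^{d/p,1/(p-1)}$ and Theorem \ref{thopen} applies. This settles all the cases left open in \cite[Remark 4.3]{bs}.
\end{rema}

\section{Finite perimeter under a Dini condition}\label{speri}

The assumptions of this section involve only small values of $s$. Let $s_0\in(0,1]$, $c,L>0$, $\lambda\ge0$, $r\in[1,2]$, let $a\in L^1(D)$ be nonnegative, and let $\omega:[0,s_0]\to[0,\infty)$ be nondecreasing. We set $\bar f(x,s,z)=f(x,s,z)+a(x)|s|$ and require, for a.e. $x$, all $z$ and $|s|\le s_0$:
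\begin{itemize}
\item[(p1)]$\bar f(x,s,z)\ge c|z|^p+\lambda$;
\item[(p2)]whenever $s\ne0$ and $0<t/s\le1$,
$$f(x,t,z)-f(x,s,z)\le\omega(|s|)\bar f(x,s,z)+|s-t|\big(a(x)+L\bar f(x,s,z)\big);$$
\item[(p3)]whenever $0\le\theta\le1$,
$$f(x,s,(1+\theta)z)+f(x,s,(1-\theta)z)-2f(x,s,z)\le L\theta^r\bar f(x,s,z);$$
\item[(p4)]either $r>1$ and $\omega$ satisfies \eqref{dini}, or $r=1$ and $\omega=0$.
\end{itemize}
A Lipschitz dependence on $s$ is accounted for by the last term of (p2), so it corresponds to $\omega=0$. Note that (p1) gives $f_0\ge\lambda$, and hence (f3).

\begin{theo}\label{tper}
Assume (f1), (f2) and (p1)--(p4) with $\lambda>0$. Then every solution of \eqref{pb} has finite perimeter.
\end{theo}

\begin{exam}
Let $f=A(x,s,z)+G(x,s)-h(x)s$ satisfy (f1), with $h\in L^{(p^*)'}(D)$, $G\ge\lambda>0$, and $A\ge c|z|^p$ positively $p$-homogeneous in $z$. Then (p3) holds with $r=2$, even if $A$ is not differentiable. So the theorem applies as soon as, for small $|s|$,
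$$|A(x,s,z)-A(x,0,z)|+|G(x,s)-G(x,0)|\le\omega(|s|)(1+|z|^p),\qquad\int_0\sqrt{\omega(t)}\,\frac{dt}t<\infty.$$
No continuity in $s$ is needed away from $s=0$.
\end{exam}

\begin{rema}
In \cite[Theorem 5.1]{bs} the bound $f\ge c(|z|^p-\alpha|s|^p+1)$ is imposed for all $s$. Taken literally, this gives $\F(\O)\ge c|\O|$, so that optimal sets are negligible. The proof there uses the bound only for small $|s|$, as in (p1). The Lipschitz condition of \cite{bs} then gives (p2) with $\omega=0$, and (p3) with $r=1$ is automatic if $f\le C(1+|z|^p)$ for small $|s|$. The argument of \cite{bs} needs no such upper bound, but it uses the Lipschitz condition for all values of $s$.
\end{rema}

Theorem \ref{tper} follows from the next estimate, which we state for $J_\Lambda$ in view of Section \ref{scon}.

\begin{prop}\label{key}
Assume (f1), (f2) and (p1)--(p4), with $\lambda\ge0$. Let $u$ minimize $J_\Lambda$. Put $\Lambda_u=\Lambda$ if $|\O_u|>m$ and $\Lambda_u=0$ otherwise. If $\lambda+\Lambda_u>0$, then
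$$P(\O_u)\le C(\lambda+\Lambda_u)^{-1/p'},$$
where $C$ does not depend on $u$, $m$, $\Lambda$.
\end{prop}

\begin{proof}
No constant in this proof depends on $u,m,\Lambda$. We have $J(u)=F(u,\O_u)\le J_\Lambda(0)=0$, so (f2) gives $\|u\|_{W^{1,p}}\le C$ and $\int_{\O_u}|f(x,u,\nabla u)|\,dx\le C$. When $\bar f$ appears without arguments, it is evaluated at $(x,u,\nabla u)$. For $k\ge0$ let
$$t_k=2^{-k}s_0,\qquad A_k=\{0<|u|\le t_k\},\qquad S_k=A_k\setminus A_{k+1},$$
$$e_k=\frac1{t_k}\int_{A_k}\bar f\,dx,\qquad b_k=\int_{S_k}(a+\bar f)\,dx,\qquad\pi_k=\frac\Lambda{t_k}\min\big\{|A_k|,(|\O_u|-m)^+\big\}.$$
Then $\sum b_k\le C$, $e_{k+1}\le2e_k$ and $e_k\le C2^k$. Our goal is to show that
\be\label{goal}
e_j+\pi_j\le C\qquad\hbox{for all large }j.
\ee

{\it Step 1: the flux through a layer.} Since $\bar f\ge0$, (p3) implies
\be\label{doub}
\bar f(x,s,\xi z)\le(L+2)\bar f(x,s,z)\qquad\hbox{for }0\le\xi\le2.
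\ee
So the convex function
$$\Phi_k(\xi)=\frac1{t_{k+1}}\int_{S_k}\bar f(x,u,\xi\nabla u)\,dx$$
is finite on $[0,2]$. Its right derivative $\mu_k$ at $\xi=1$ plays the role of the mean flux through the level sets in $S_k$, and $\mu_k\le\Phi_k(2)\le Ce_k$. Combining $\Phi_k(1-\theta)\ge\Phi_k(1)-\theta\mu_k$ with (p3) we obtain
\be\label{taylor}
\Phi_k(1+\theta)-\Phi_k(1)\le\theta\mu_k+2L|\theta|^re_k\qquad\hbox{for }|\theta|\le1.
\ee

We shall compare $u$ with $v=\phi(u)$, where $\phi$ is odd, continuous and piecewise affine, $0\le\phi'\le2$, $\phi(s)=s$ for $s\ge t_k$, and $0\le s-\phi(s)\le\theta t_{k+1}$ for $s\ge0$. By (p2) and \eqref{doub}, almost everywhere in $A_k\cap\O_v$ we have
\be\label{freeze}
f(x,v,\nabla v)\le f(x,u,\phi'(u)\nabla u)+C\omega(t_k)\bar f+C\theta t_{k+1}(a+\bar f).
\ee
The values of $\phi'$ at the corners do not matter, since $\nabla u=0$ a.e. on each level set.

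{\it Step 2: consecutive fluxes.} Let $0<\theta\le1/2$. Take $\phi(s)=s$ on $[0,t_{k+2}]$, with slope $1-2\theta$ on $[t_{k+2},t_{k+1}]$ and slope $1+\theta$ on $[t_{k+1},t_k]$. Then $\O_v=\O_u$, and $v=u$ outside $S_k\cup S_{k+1}$. Minimality, \eqref{taylor} and \eqref{freeze} give
\[\begin{split}
0\le{}&t_{k+1}\big(\theta\mu_k+2L\theta^re_k\big)+t_{k+2}\big(-2\theta\mu_{k+1}+2L(2\theta)^re_{k+1}\big)\\
&+C\omega(t_k)t_ke_k+C\theta t_{k+1}(b_k+b_{k+1}).
\end{split}\]
Dividing by $\theta t_{k+1}=2\theta t_{k+2}$, we get
\be\label{flux}
\mu_{k+1}\le\mu_k+C_1\Big(\theta^{r-1}+\frac{\omega(t_k)}\theta\Big)e_k+C(b_k+b_{k+1}).
\ee

{\it Step 3: the flux controls the energy.} Let $n\ge1$, $\theta=2^{-n}$ and $j=k+n+1$, so that $\theta t_{k+1}=t_j$. Take $\phi(s)=(s-t_j)^+$ on $[0,t_{k+1}]$, with slope $1+\theta$ on $[t_{k+1},t_k]$. Now $\O_v=\O_u\setminus A_j$, and the penalty term decreases by $t_j\pi_j$. Hence
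$$\int_{A_j}f(x,u,\nabla u)\,dx+t_j\pi_j\le t_{k+1}\big(\theta\mu_k+2L\theta^re_k\big)+C\omega(t_k)t_ke_k+Ct_j.$$
The integral is at least $t_j(e_j-\|a\|_{L^1})$. Enlarging $C_1$ if necessary, we obtain
\be\label{energy}
e_j+\pi_j\le\mu_k+C_1\big(2^{-n(r-1)}+2^n\omega(t_k)\big)e_k+C,\qquad j=k+n+1.
\ee

{\it Step 4: proof of \eqref{goal}.} If $r=1$ and $\omega=0$, it suffices to use \eqref{energy} with $k=0$ and arbitrary $n$. Let $r>1$. By \eqref{dini} the numbers $\eta_k=\omega(t_k)^{1-1/r}$ are summable. Fix $n$ with $C_12^{-n(r-1)}\le1/4$, and then $k_0$ such that
$$\omega(t_{k_0})^{1/r}\le\frac12,\qquad C_12^n\omega(t_{k_0})\le\frac14,\qquad2C_1\sum_{k\ge k_0}\eta_k\le\frac14.$$
For $k\ge k_0$ choose $\theta=\omega(t_k)^{1/r}$ in \eqref{flux}, or let $\theta\to0$ if $\omega(t_k)=0$. This gives
$$\mu_{k+1}\le\mu_k+2C_1\eta_ke_k+C(b_k+b_{k+1}).$$
Put $M_k=\max\{e_i:k_0\le i\le k\}$. Summing, we find $\mu_k\le\frac14M_k+C$, and \eqref{energy} becomes
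$$e_j+\pi_j\le\tfrac34M_j+C\qquad\hbox{for }j>k_0+n.$$
Since $e_i\le C$ for $i\le k_0+n$, it follows that $M_j\le\frac34M_j+C$. So $M_j\le C$, and \eqref{goal} holds.

{\it Step 5: the perimeter.} We conclude as in \cite{buc,bs}. Since $|A_j|\to0$, we have $t_j\pi_j=\Lambda_u|A_j|$ for large $j$. By \eqref{goal} and (p1),
$$c\int_{A_j}|\nabla u|^p\,dx+(\lambda+\Lambda_u)|A_j|\le Ct_j.$$
The coarea formula and H\"older's inequality yield
$$\frac1{t_j}\int_0^{t_j}P(\{|u|>t\})\,dt=\frac1{t_j}\int_{A_j}|\nabla u|\,dx\le C(\lambda+\Lambda_u)^{-1/p'}.$$
The sets $\{|u|>t\}$ converge in measure to $\O_u$ as $t\to0$, and the lower semicontinuity of the perimeter ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tper}]
Let $\O$ be a solution and $u$ a state of $\O$. Since $f_0\ge\lambda>0$, Proposition \ref{equiv} shows that $u$ minimizes $J$ and that $\O=\O_u$ up to a negligible set. Apply Proposition \ref{key} with $\Lambda=0$.
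\end{proof}

\section{Optimal domains with infinite perimeter}\label{sinf}

In this section $\omega:[0,\infty)\to[0,1]$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. We show that (p4) cannot be weakened.

\begin{theo}\label{tinf}
Let $d\ge2$, $p>1$, $r\in[1,2]$, and suppose that
$$\int_0^1\omega(t)^{1-1/r}\,\frac{dt}t=+\infty\quad\hbox{if }r>1,\qquad\qquad\lim_{t\to0}\frac{\omega(t)}t=+\infty\quad\hbox{if }r=1.$$
Then there are a ball $D$ and an integrand $f$ satisfying (f1), (f2), (f3), (p3) and, for all $x,s,t,z$,
\be\label{propf}\begin{gathered}
c(1+|z|^p)-C|s|\le f(x,s,z)\le C(1+|s|+|z|^p),\\
|f(x,s,z)-f(x,t,z)|\le\omega(|s-t|)+C|s-t|,
\end{gathered}\ee
such that every solution of \eqref{pb} has infinite perimeter. If $p=r=2$, one can take $f$ of the form $\frac12|z|^2+G(x,s)$.
\end{theo}

By \eqref{propf}, with $a$ constant, (p1) holds with $\lambda>0$ and (p2) holds with a multiple of $\omega$. So (p4) is the only assumption of Theorem \ref{tper} that fails.

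We write $A\approx B$ when $A/B$ lies between two positive constants. For $1\le r\le2$ consider the convex doubling function
$$\psi_r(t)=\frac{t^r}r\quad\hbox{for }0\le t\le1,\qquad\psi_r(t)=\frac1r+\frac{t^p-1}p\quad\hbox{for }t\ge1.$$
Let $M$ be the Hardy--Littlewood maximal operator. If $r>1$, then $\int_0^T\psi_r'(t)\,dt/t\le C\psi_r(T)/T$. Integrating the weak type bound $|\{Mv>t\}|\le\frac Ct\int_{\{|v|>t/2\}}|v|\,dx$ against $\psi_r'(t)\,dt$ we therefore get
\be\label{maxi}
\int_{\R^d}\psi_r(Mv)\,dx\le C\int_{\R^d}\psi_r(|v|)\,dx\qquad(1<r\le2).
\ee
We set $\bar r=r$ if $r>1$, and $\bar r=2$ if $r=1$.

We first construct the optimal set and its state. The use of a lacunary series to produce a nonrectifiable quasicircle is classical, see \cite{pom}. What we need in addition is a function comparable to the distance from the boundary whose Laplacian is small in terms of $\omega$.

\begin{lemm}\label{constr}
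Under the assumptions of Theorem \ref{tinf} there are a bounded open set $\O\subset\R^d$ and a Lipschitz function $u$ on $\R^d$, smooth in $\O$ and zero outside, such that, with $\delta={\rm dist}(\cdot,\partial\O)$:
\begin{itemize}
\item[(i)]$P(\O)=+\infty$, and $|B_\rho(x)\setminus\O|\ge c\rho^d$ for all $x\in\partial\O$ and $\rho>0$;
\item[(ii)]$u\approx\delta$ and $|\nabla u|\le1/2$ in $\O$;
\item[(iii)]for every $\eps>0$ one can write $-\Delta u=h+g$ in $\O$, where $h$ is bounded, $|g|\le C/\delta$, and for all $w\in W^{1,p}(\O)$
$$\int_\O|gw|\,dx\le\eps\int_\O\Big[\omega(|w|)+\psi_{\bar r}\Big(\frac{|w|}\delta\Big)+\psi_r(|\nabla w|)\Big]dx.$$
\end{itemize}
\end{lemm}

\begin{proof}
In Steps 1--4 we take $d=2$. In (ii) it is enough to obtain $|\nabla u|\le C$, since $u$ can be multiplied by a small constant at the end.

{\it Step 1: the parameters.} We choose inductively integers $N_n$, with $N_1=1$, numbers $0<y_n'<y_n$, and smooth functions $\chi_n:(0,\infty)\to[0,1]$, equal to $1$ on $(0,y_n']$ and to $0$ on $[y_n,\infty)$. We require
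\be\label{param}
y_n\le e^{-n}N_n^{-2},\qquad N_{n+1}\ge1/y_n',
\ee
which implies $N_{n+1}\ge2N_n$ and $y_{n+1}<y_n'$. Put $\eta_n(y)=y|\chi_n'(y)|+y^2|\chi_n''(y)|$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(0,1/2]$ and to $0$ on $[1,\infty)$. Once $y_n$ is chosen, $\chi_n$ and $y_n'$ are defined as follows.

If $r>1$, let $\beta(y)=\omega(y^{2r'})^{1/r}$. This function is nondecreasing and $\int_0^1\beta^{r-1}dy/y=\infty$. So there are finitely many numbers $c_0,\dots,c_I$ with sum $1$ and $0\le c_i\le\beta(2^{-i-1}y_n)^{r-1}$. We set $\chi_n(y)=\sum_ic_i\chi(2^iy/y_n)$ and $y_n'=2^{-I-1}y_n$. On $[2^{-i-1}y_n,2^{-i}y_n]$ only the $i$-th term is nonconstant, so
\be\label{eta}
\eta_n\le C\beta^{r-1}.
\ee

If $r=1$, we set $\chi_n(y)=\chi(y/y_n)$ and $y_n'=y_n/2$. We also pick $\tau_n>0$, and restrict the next choice of $y_{n+1}$, so that
\be\label{tau}
\omega(\tau_n)/\tau_n\ge4y_n^{-2},\qquad y_{n+1}\le e^{-n-1}\tau_n/2.
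\ee
In both cases $\eta_n\le C$. Here and below, constants do not depend on $n$.

{\it Step 2: the domain.} Write the points of the unit disc $\mathbb D$ as $\zeta=e^{-y+it}$. Let $\kappa_n=\kappa/\sqrt n$ with $\kappa\in(0,1]$, and let $\Phi$ be holomorphic in $\mathbb D$ with
$$\Phi'=e^H,\qquad H(\zeta)=\sum_{n\ge1}\kappa_n\zeta^{N_n}.$$
Since $N_{n+1}\ge2N_n$, we can fix $\kappa$ so small that
$$(1-|\zeta|^2)\Big|\frac{\zeta\Phi''(\zeta)}{\Phi'(\zeta)}\Big|\le2\kappa\sum_nN_ny\,e^{-N_ny}\le\frac12.$$
Becker's theorem \cite{bec} states that a bound by a constant less than $1$ on this quantity makes $\Phi$ the restriction of a quasiconformal homeomorphism of the plane. So $\O=\Phi(\mathbb D)$ is a bounded Jordan domain. Quasiconformal maps of the plane are quasisymmetric \cite[Chapter 3]{aim}. Hence both $\O$ and its complement fill a fixed fraction of each disc of radius at most $1$ centered on $\partial\O$. This gives the density bound in (i), and shows that $\partial\O$ is the essential boundary of $\O$.

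Suppose that $P(\O)<\infty$. The essential boundary of a set of finite perimeter has finite $\HH^{d-1}$ measure \cite[Theorem 3.61]{afp}, so $\partial\O$ is a rectifiable curve. By the Riesz theorem \cite[Theorem 6.8]{pom}, the integrals $\int_0^{2\pi}|\Phi'|\,dt$ are then bounded in $y$. As ${\rm Re}\,H$ has zero mean in $t$,
$$\int_0^{2\pi}|{\rm Re}\,H|\,dt=2\int_0^{2\pi}({\rm Re}\,H)^+\,dt\le2\int_0^{2\pi}|\Phi'|\,dt\le C.$$
The $L^1$ and $L^2$ norms of lacunary series are equivalent \cite[Chapter V, Section 8]{zyg}. Letting $y\to0$ we get $\sum\kappa_n^2<\infty$, which is false. Thus $P(\O)=\infty$, and the same argument shows that $\HH^1(\partial\O)=\infty$.

{\it Step 3: the function.} We use $(t,y)$ as conformal coordinates on $\O$; the conformal factor is $\varrho=|\zeta\Phi'(\zeta)|$. Let $\vartheta$ be a smooth positive function on $(0,\infty)$, equal to $y$ for $y\le1$ and constant for $y\ge2$. Define
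$$u=\vartheta(y)e^V,\qquad V(t,y)=\sum_n\kappa_n\chi_n(y)\cos N_nt.$$
The sum is locally finite and vanishes for $y\ge y_1$, so $u$ is smooth and positive in $\O$.

Let $1/N_{n+1}<y\le1/N_n$. For $j<n$ we have $\chi_j(y)=1$ and $1-e^{-N_jy}\le2^{j-n}$. For $j>n$ we have $\chi_j(y)=0$ and $e^{-N_jy}\le\exp(-2^{j-n-1})$. Hence
$$|V-{\rm Re}\,H|\le\sum_j|\chi_j(y)-e^{-N_jy}|\le3,$$
and so $e^V\approx\varrho$ for $y\le1$. Koebe's estimate $\delta\approx(1-|\zeta|)|\Phi'|$ now gives $u\approx\delta$.

For $y_{n+1}\le y\le y_n$ we have $V=\sum_{j<n}\kappa_j\cos N_jt+\kappa_n\chi_n(y)\cos N_nt$, so that
\be\label{Vb}
|V|\le n,\qquad V_t^2+|V_{tt}|\le6N_n^2,\qquad y|V_y|+y^2|V_{yy}|\le\kappa_n\eta_n.
\ee
With \eqref{param} this gives $u\ge ye^{-n}\ge y^2$ and $|\nabla u|\le C(1+y|V_t|+y|V_y|)\le C$. In particular $u$, extended by zero, is Lipschitz. Moreover
$$\Delta u=\varrho^{-2}e^Vy\,(V_{tt}+V_t^2)+\varrho^{-2}e^V\big(2V_y+yV_{yy}+yV_y^2\big).$$
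In absolute value, the first term is at most $Ce^ny_nN_n^2\le C$, and the second is at most $C\kappa_n\eta_n/u$. Thus
$$-\Delta u=h_0+\sum_ng_n,\qquad h_0\in L^\infty(\O),\qquad|g_n|\le C\kappa_n\eta_n/u,$$
where each $g_n$ is bounded and vanishes outside the layer $L_n=\{y_n'<y<y_n\}$. These layers are pairwise disjoint.

{\it Step 4: proof of (iii).} Let $U_n=\{y_{n+1}'<y<y_n\}$. We claim that
\be\label{layer}
\int_{L_n}\eta_n\frac{|w|}u\,dx\le C\int_{U_n}\Big[\omega(|w|)+\psi_{\bar r}\Big(\frac{|w|}u\Big)+\psi_r(|\nabla w|)\Big]dx.
\ee
Each point lies in at most two sets $U_n$, and $\kappa_n\to0$. So \eqref{layer} gives (iii), with $g=\sum_{n\ge n_0}g_n$ and $n_0$ large.

Let $r>1$. Since $\omega(s)\ge s$ on $[0,1]$, on $L_n$ we have $\beta u\ge y^{2r'/r}y^2=y^{2r'}$, and hence $\omega(\beta u)\ge\beta^r$. Where $|w|\le\beta u$, concavity gives
$$\omega(|w|)\ge\frac{|w|}{\beta u}\,\omega(\beta u)\ge\beta^{r-1}\frac{|w|}u.$$
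Where $|w|>\beta u$ we have $\beta\le\min\{1,|w|/u\}$, so $\beta^{r-1}|w|/u\le C\psi_r(|w|/u)$. By \eqref{eta}, this proves \eqref{layer}.

Let $r=1$, and put $\varphi=(|w|-\tau_n/2)^+$. On $L_n$ we have $u\ge y_n^2/4$. Distinguishing the cases $|w|\le\tau_n$ and $|w|>\tau_n$, we get from \eqref{tau}
$$\frac{|w|}u\le\omega(|w|)+\frac{2\varphi}u\qquad\hbox{on }L_n.$$
On $U_n$, both $e^V$ and $\varrho$ are comparable to $\varrho_n(t)=\exp\sum_{j<n}\kappa_j\cos N_jt$, which does not depend on $y$. For a.e. $t$,
$$\fint_{y_n/2}^{y_n}\varphi\,dy\le\fint_{y_{n+1}/2}^{y_{n+1}}\varphi\,dy+\int_{y_{n+1}/2}^{y_n}|\varphi_y|\,dy.$$
Multiply by $\varrho_n(t)$ and integrate in $t$. Since $dx=\varrho^2\,dt\,dy$ and $|\varphi_y|\le\varrho|\nabla w|$, we obtain
$$\int_{L_n}\frac\varphi u\,dx\le C\int_{L_{n+1}}\frac\varphi u\,dx+C\int_{U_n}|\nabla w|\,dx.$$
On $L_{n+1}$ we have $u\le\tau_n/2$, by \eqref{tau} and \eqref{Vb}. So there $\varphi\ne0$ implies $|w|/u>1$, and $\varphi/u\le2\psi_2(|w|/u)$. As $|\nabla w|\le\psi_1(|\nabla w|)$, \eqref{layer} follows.

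{\it Step 5: dimension $d\ge3$.} Translate the planar domain, which we now call $Q$, so that its closure lies in the open upper half plane. Take $\O=\{(x_1,x')\in\R\times\R^{d-1}:(x_1,|x'|)\in Q\}$ and the function $u(x_1,|x'|)$. The distance from the boundary and $|\nabla u|$ are unchanged. The Laplacian gains the bounded term $(d-2)\partial_2u/|x'|$, and (iii) follows by integrating the planar inequality over $x'/|x'|\in S^{d-2}$. Near its closure, $\O$ is bi-Lipschitz equivalent to $Q\times S^{d-2}$. So the two density bounds persist and $\HH^{d-1}(\partial\O)=\infty$, which gives $P(\O)=\infty$ as before.
\end{proof}

Competitors need not vanish outside $\O$. The next lemma corrects them on a set controlled by the volume they add. It is a variant of the pointwise Hardy inequality of \cite{haj}. From now on $\O$ and $u$ are those of Lemma \ref{constr}, and $D$ is a ball containing the closure of $\O$.

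\begin{lemm}\label{hardy}
Let $w\in W^{1,p}_0(D)$ and $E=\O_w\setminus\O$. There are $w_0\in W^{1,p}_0(\O)$ and an open set $E^*$, with $|E^*|\le C|E|$, such that $w_0=w$ in $\O\setminus E^*$ and
$$|w|+\frac{|w_0|}\delta+|\nabla w_0|\le C\,M|\nabla w|\qquad\hbox{a.e. in }\O.$$
The constant depends only on $\O$ and $D$.
\end{lemm}

\begin{proof}
Let $B$ be a ball of radius $\rho$, let $S\subset B$ satisfy $|S|\ge c|B|$, and let $w_S$ be the mean of $w$ on $S$. By \cite[Lemma 7.16]{gt}, for a.e. $x\in B$,
\be\label{pot}
|w(x)-w_S|\le C\int_B\frac{|\nabla w(\xi)|}{|x-\xi|^{d-1}}\,d\xi\le C\rho\,M|\nabla w|(x).
\ee
The choice $B=2D$, $S=B\setminus D$ gives the bound on $|w|$.

Let $(\varphi_i)$ be a Whitney partition of unity in $\O$. The supports have bounded overlap, $|\nabla\varphi_i|\le C/\rho_i$, and the support of $\varphi_i$ lies in a ball $B_i$ centered on $\partial\O$, whose radius $\rho_i$ is comparable to $\delta$ on that support. Call $i$ good if $|E\cap B_i|\le\frac12|B_i\setminus\O|$. Set $c_i=0$ if $i$ is good, and $c_i=w_{B_i}$ otherwise. By Lemma \ref{constr}(i) we can apply \eqref{pot} with $S=B_i\setminus(\O\cup E)$ in the first case, and with $S=B_i$ in the second. So $|w-c_i|\le C\rho_iM|\nabla w|$ a.e. in $B_i$. The function
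$$w_0=\sum_i(w-c_i)\varphi_i,\qquad\hbox{for which}\qquad\nabla w_0=\nabla w+\sum_i(w-c_i)\nabla\varphi_i,$$
satisfies the stated bounds. In particular $w_0\in W^{1,p}(\O)$ and $w_0/\delta\in L^p(\O)$. Hence the compactly supported functions $w_0\min\{1,(k\delta-1)^+\}$ converge to $w_0$ in $W^{1,p}(\O)$. Finally, let $E^*$ be the union of the balls $B_i$ with $i$ not good. Then $E^*\subset\{M1_E>c\}$ for some $c>0$, so $|E^*|\le C|E|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tinf}]
We shall fix, in this order, $\sigma\in(0,1]$, $\eps>0$ and $K>0$. Let $h,g$ be given by Lemma \ref{constr}(iii), set $h=0$ and $\nabla u=0$ outside $\O$, and define
$$f(x,s,z)=\psi_2(|z|)-h(x)s+\sigma\Big[1+\psi_r(|z-\nabla u(x)|)+\omega(|s-u(x)|)\Big]+K1_{D\setminus\O}(x).$$
Conditions (f1), (f2), (f3) and \eqref{propf} are immediate, $\omega$ being subadditive. For (p3) we must bound the second difference by $C\theta^r(1+|z|^p)$. If $\theta\ge1/2$, this follows from the growth in $z$. If $|z|\le4$, it holds because on bounded sets $\nabla_zf$ is H\"older continuous of exponent $r-1$ (bounded, if $r=1$), uniformly in $x,s$. If $\theta\le1/2$ and $|z|\ge4$, it holds because $|\nabla^2_zf|\le C|z|^{p-2}$ on the segment from $(1-\theta)z$ to $(1+\theta)z$.

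We show that $u$ is the only minimizer of $J$. Since $f_0>0$, Proposition \ref{equiv} then implies that every solution of \eqref{pb} coincides almost everywhere with $\O$, which has infinite perimeter.

For $|\xi|\le1/2$ consider the convex function $z\mapsto\psi_2(|\xi+z|)-\psi_2(|\xi|)-\xi\cdot z$. It equals $|z|^2/2$ for $|z|\le1/2$, so it is at least $|z|/4$ for $|z|\ge1/2$, and it is at least $|z|^p/(2p)$ for large $|z|$. It is therefore bounded below by $4c_0\psi_2(|z|)$, for some $c_0=c_0(p)>0$.

Let $v\in W^{1,p}_0(D)$ and $w=v-u$. Let $E$, $E^*$, $w_0$ be as in Lemma \ref{hardy}, and note that $E=\O_v\setminus\O$. Put $Z=\O\setminus\O_v$ and
$$I_1=\int_D\psi_2(|\nabla w|)\,dx,\qquad I_2=\int_D\big[\psi_r(|\nabla w|)+\omega(|w|)\big]dx,$$
$$T(\varphi)=\int_\O(\nabla u\cdot\nabla\varphi-h\varphi)\,dx.$$
We have $f_0\ge K$ outside $\O$ and $f_0\le3\sigma$ in $\O$. Hence
\be\label{main}\begin{split}
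J(v)-J(u)&=\int_D\big[f(x,v,\nabla v)-f(x,u,\nabla u)\big]dx+\int_Ef_0\,dx-\int_Zf_0\,dx\\
&\ge4c_0I_1+\sigma I_2+K|E|-3\sigma|Z|+T(w_0)+T(w-w_0).
\end{split}\ee
We estimate the last three terms.

On $Z\setminus E^*$ we have $|w_0|=u\ge c\delta$. By Lemma \ref{hardy} and \eqref{maxi},
$$|Z|\le|E^*|+C\int_\O\psi_2(|w_0|/\delta)\,dx\le C_1(I_1+|E|),$$
with $C_1$ independent of $\sigma,\eps,K$. We fix $\sigma$ so that $3\sigma C_1\le c_0$.

Next, $T(w_0)=\int_\O gw_0\,dx$. This follows by testing $-\Delta u=h+g$ with the compactly supported approximations of $w_0$ used in Lemma \ref{hardy}, since $|gw_0|\le C|w_0|/\delta$ is integrable. Outside $E^*$ we have $w_0=w$ and $\nabla w_0=\nabla w$ a.e., while on $E^*$ we use $\omega\le1$ and $\psi_r\le1+\psi_2$. Then Lemma \ref{constr}(iii), Lemma \ref{hardy} and \eqref{maxi} give
$$|T(w_0)|\le\eps\Big(I_2+2|E^*|+C\int_\O(\psi_{\bar r}+\psi_2)(M|\nabla w|)\,dx\Big)\le C_2\eps\,(I_1+I_2+|E|),$$
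with $C_2$ independent of $\eps$ and $K$. We fix $\eps$ so that $C_2\eps\le\min\{\sigma,c_0\}$. This determines $h$.

Finally, $w-w_0$ vanishes in $\O\setminus E^*$. Since $\psi_2$ is superlinear, Lemma \ref{hardy} and \eqref{maxi} give
$$|T(w-w_0)|\le C(1+\|h\|_\infty)\int_{E^*}M|\nabla w|\,dx\le c_0I_1+C_3|E|,$$
with $C_3$ independent of $K$. Taking $K=2c_0+C_3$, we deduce from \eqref{main} that $J(v)-J(u)\ge c_0I_1$, which is positive unless $v=u$.

If $r=2$, the term $\psi_r$ can be dropped from both $f$ and $I_2$, because $I_1$ does the same job. For $p=2$ the integrand is then $\frac12|z|^2+G(x,s)$.
\end{proof}

\section{The problem with a measure constraint}\label{scon}

The constant in Proposition \ref{key} does not depend on $\Lambda$, and this makes the penalization exact. The isoperimetric inequality is used for a similar purpose in \cite{st}. Here $\lambda=0$ is allowed, so the result covers for instance $f=A(x,z)-h(x)s$, with $A$ measurable in $x$, convex in $z$, comparable to $|z|^p$, and $h\in L^{(p^*)'}(D)$ of any sign.

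\begin{theo}\label{tcon}
Assume (f1), (f2) and (p1)--(p4), with $\lambda\ge0$. There is a constant $C$ such that, for every $m>0$ and every $\Lambda>\Lambda_m:=Cm^{-p'(d-1)/d}$, problems \eqref{pbm} and \eqref{pbL} have the same solutions. Moreover:
\begin{itemize}
\item[(a)]if $p>d$ or (f4) holds, every state $u$ of a solution of \eqref{pbm} is continuous in $D$, and $\O_u$ is an open solution;
\item[(b)]if $\lambda>0$, every solution of \eqref{pbm} has finite perimeter, with a bound independent of $m$.
\end{itemize}
\end{theo}

\begin{proof}
Let $u$ minimize $J_\Lambda$, with $\Lambda>0$, and suppose that $|\O_u|>m$. The isoperimetric inequality and Proposition \ref{key} give
$$c_d\,m^{(d-1)/d}\le P(\O_u)\le C\Lambda^{-1/p'},$$
that is, $\Lambda\le\Lambda_m$ for a suitable constant in the definition of $\Lambda_m$. So for $\Lambda>\Lambda_m$ the minimizers of $J_\Lambda$ satisfy the constraint. By Proposition \ref{equiv}, problems \eqref{pbm} and \eqref{pbL} then have the same minimum value, and every solution of \eqref{pbm} solves \eqref{pbL}. Conversely, if a solution of \eqref{pbL} had measure larger than $m$, its cost for a parameter in $(\Lambda_m,\Lambda)$ would be strictly below this common value, which is impossible. Assertions (a) and (b) now follow from Proposition \ref{equiv}, Theorem \ref{thopen} and Proposition \ref{key}.
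\end{proof}

\begin{rema}
The penalty $\Lambda(|\O|-m)^+$ cannot be replaced by $\Lambda|\O|$. If $D$ is a ball and $f=\frac12|z|^2-s$, the Saint-Venant inequality shows that the minimum in \eqref{pbm} is $-c\,m^{1+2/d}$ for $m\le|D|$. This is strictly concave in $m$, so a linear penalty selects only sets of measure $0$ or $|D|$.
\end{rema}

\begin{rema}
When $\lambda=0$ and the constraint is active, Theorem \ref{tcon} gives no information on the perimeter. We do not know whether it is always finite for integrands that are only measurable in $x$.
\end{rema}

\end{document}
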